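# Optimality of Relaxed Flows in Single Commodity Networks by a One-Link Argument

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Sasaki and Hajek showed that a routing strategy for a single destination network can be obtained by minimizing a sum of convex node costs over constant flows and then relaxing the minimizer. If the minimum is finite, the strategy minimizes the traffic in the network at every time near which the scale function of the node cost is not constant. We give a short, self-contained proof of this theorem under the same hypotheses. The idea is to examine the flow nearest to the minimizer among those that are best for a fixed time. One change on one link and one tangent line inequality then replace the unsaturated paths and the cut of the original proof.**

## I. Introduction

### A. Purpose

In this paper, we simplify the proof of the main theorem of Sasaki and Hajek [1, Theorem 2]. The theorem concerns dynamic routing to one destination in a special case of Segall's model [2]. It says that a static convex problem, if its minimum is finite, yields a control that is optimal at all times outside an explicit exceptional set. Hajek and Ogier [3] had treated one particular cost, and [1] admits a family of costs that may be nondifferentiable, not strictly convex, or infinite in places.

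The only earlier proof we know at this generality is that of [1]. It perturbs the optimal flow along unsaturated paths, compares left and right derivatives at the ends of a path, and builds a saturated cut that bounds the performance of every control. Our proof perturbs a different flow, for which a single link suffices.

That one flow can minimize many convex costs at once is a classical phenomenon. See Veinott [4], Megiddo [5], and Fujishige [6], and more recently Kirisits, Scherzer, and Setterqvist [7] and Frank and Murota [8]. None of their results is used here. We do borrow two familiar devices. Choosing an optimal solution nearest to a given point is common in discrete convex analysis [9], and averaging a control over time is standard for dynamic flows (see, e.g., [10]). Our contribution is the argument in Claims 1 and 2 below.

The next two subsections fix the model. Section II states the theorem, Section III explains the method and compares it with [1], and Section IV concludes. The complete proof is in the Appendix.

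### B. The Network Model

Let $(N,L)$ be a finite directed graph with destination $\delta\in N$ and link capacities $C=(C_e:e\in L)\ge 0$. Put $V=N-\delta$. Node $i\in V$ holds $x_i(0)\ge0$ units of traffic initially and receives outside traffic at a constant rate $r_i\ge0$. Let $B$ be the incidence matrix, so that

$$(Bh)_i=\sum_{k:(k,i)\in L}h_{ki}-\sum_{j:(i,j)\in L}h_{ij}$$

for any vector $h$ indexed by links. A *control* is a measurable function $u$ on $[0,\infty)$ with $0\le u(s)\le C$. Its trajectory is

$$x_i^u(t)=x_i(0)+\int_0^t (Bu(s)+r)_i\,ds,\qquad i\in V,$$

with $x^u_\delta=0$ by convention. The control is *admissible* if its trajectory is nonnegative at all times.

### C. Relaxation of a Constant Flow

Let $0\le f\le C$. Using $f$ forever may drive some coordinates of the state below zero, so empty nodes are allowed to send less. A *relaxation* of $f$ is an admissible control $\tilde u$ such that, for all $s\ge0$,

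$$0\le \tilde u(s)\le f,\qquad \tilde u_{ij}(s)=f_{ij}\ \text{ whenever } x_i^{\tilde u}(s)>0 .$$

## II. Initial Flow Problems and the Optimality Theorem

Following [1], a *node cost function* is a map $d:\mathbb R\times[0,\infty)\to(-\infty,+\infty]$ with the four properties below. Here $d'_+$ is the right derivative in the first argument, and $\Phi$, the *scale function* of $d$, is a nondecreasing function on $[0,\infty)$. It is real valued, except that we permit $\Phi(0)=-\infty$.

*Property 1:* $d(0,0)$ is finite, and so is $d(\sigma,\theta)$ for $\sigma<0<\theta$.

*Property 2:* Each $d(\cdot,\theta)$ is convex and lower semicontinuous.

*Property 3:* $d'_+(\sigma,\theta)=\Phi(-\theta/\sigma)$ wherever $\sigma<0$ and $d(\sigma,\theta)$ is finite.

*Property 4:* $d'_+(\sigma,\theta)\ge\lim_{s\to\infty}\Phi(s)$ wherever $\sigma\ge0$ and $d(\sigma,\theta)$ is finite.

An example from [1] is the quadratic cost $d(\sigma,\theta)=\sigma^2/(2\theta)$ for $\theta>0$, with $d(0,0)=0$ and $d(\sigma,0)=\infty$ for $\sigma\ne0$. Its scale function is $\Phi(s)=-1/s$.

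Let $K$ be the set of vectors $h$ with $0\le h\le C$ that equal the capacity on every link into $\delta$ and vanish on every link out of $\delta$. Thus $K$ is a product of compact intervals. The *initial flow problem* is

$$(\bar P)\qquad \min\{\bar D(h):h\in K\},\qquad \bar D(h)=\sum_{i\in V}d\big((Bh+r)_i,\,x_i(0)\big).$$

Let $F^\Phi$ be the set of $t>0$ for which $\Phi(t-\epsilon)=\Phi(t+\epsilon)$ for some $\epsilon\in(0,t]$. Since $\Phi$ is nondecreasing, every $t>0$ outside $F^\Phi$ satisfies

$$\Phi(a)<\Phi(b)\qquad\text{whenever } 0\le a<t<b. \tag{2.1}$$

*Theorem (Sasaki and Hajek [1]):* Let $d$ be a node cost function with scale function $\Phi$, and let $f$ solve $\bar P$ with $\bar D(f)<\infty$. Then for every relaxation $\tilde u$ of $f$, every admissible control $u$, and every $t\ge0$ outside $F^\Phi$,

$$\sum_{i\in V}x_i^{\tilde u}(t)\le\sum_{i\in V}x_i^{u}(t).$$

Finiteness of the minimum is a standing assumption of [1], so this is the full statement of Theorem 2 there. Integrating over $t$ gives its corollary.

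*Corollary:* Under the same hypotheses, let $\kappa$ be a nonnegative measurable function that vanishes on $F^\Phi$. Then $\tilde u$ minimizes $\int_0^\infty\kappa(t)\sum_{i\in V}x_i^u(t)\,dt$ over admissible controls $u$.

## III. The Method of Proof

Fix $t$, and let $y(h)$ be the state that the constant flow $h$ would produce at time $t$ if negative amounts of traffic were allowed. The theorem reduces to showing that $f$ minimizes $\sum_i|y_i(h)|$ over $K$. Among all minimizers of this sum, we take a flow $g$ nearest to $f$ and make two observations.

1. Each $y_i(g)$ lies between $0$ and $y_i(f)$. Otherwise $g$ could be moved toward $f$ on one link at no loss.
2. Consequently $y(g)=y(f)$. Otherwise $(f+g)/2$ would cost less than $f$.

Changing $f$ itself on one link would not be enough. For the quadratic cost, a node with $x_i(0)=0$ has infinite cost unless its net inflow is zero, so a useful perturbation of $f$ must pass through such a node. Paths serve this purpose in [1]. In the sum $\sum_i|y_i|$, however, a gain at one end of a link always pays for whatever happens at the other end. The first observation could also be derived from a path decomposition [11] of $g-f$, but the choice of $g$ makes that unnecessary.

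The second observation keeps one idea from [1]: a node that would empty before time $t$ has a smaller marginal cost than a node still holding traffic at time $t$. We apply it at the midpoint $(f+g)/2$, where every net rate that matters is interior to the domain of its cost. No left derivatives or boundary points need to be considered.

The upper bound on the relaxed trajectory at the end of the Appendix is also from [1, Sect. II]. We include its short proof.

## IV. Conclusion

The optimality of relaxed flows follows from the choice of a nearest minimizer and the tangent line inequality for convex functions. The proof uses no paths, cuts, or duality, and the only property of the graph it needs is that a link has two ends. Unlike the proof in [1], it does not exhibit a bottleneck cut, which the theorem does not require.

## Appendix

### Proof of the Theorem

The case $t=0$ is trivial, so fix $t>0$ outside $F^\Phi$. For a link vector $h$ and $i\in V$, write

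$$\sigma_i(h)=(Bh+r)_i,\qquad y_i(h)=x_i(0)+t\sigma_i(h),\qquad Q(h)=\sum_{i\in V}[y_i(h)]_+ ,$$

where $[y]_+=\max(y,0)$. All flows in $K$ agree on the links at $\delta$, so

$$\sum_{i\in V}\sigma_i(h)\ \text{ is constant on } K. \tag{A.1}$$

Since $2[y]_+=|y|+y$, it follows that $Q$ and $\sum_{i\in V}|y_i|$ have the same minimizers on $K$. These form a nonempty compact set. Let $g$ be a member of it nearest to $f$ in Euclidean distance.

*Claim 1:* For each $i\in V$, $y_i(g)$ lies in the closed interval with end points $0$ and $y_i(f)$.

*Proof:* If not, then $y_i(g)$ and

$$y_i(g)-y_i(f)=t\sum_{e\in L}B_{ie}(g_e-f_e)$$

are nonzero and have the same sign. Choose a link $e$ whose term has this sign, and move $g_e$ toward $f_e$ by a small $\epsilon>0$. The flow stays in $K$ and comes closer to $f$. The term $|y_i|$ falls by $t\epsilon$. The only other term that can change belongs to the other end of $e$, and it rises by at most $t\epsilon$. So the new flow is also a minimizer, contrary to the choice of $g$. □

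*Claim 2:* $y(g)=y(f)$. Hence $f$ minimizes $Q$ over $K$.

*Proof:* Put $m=(f+g)/2\in K$ and $z_i=\sigma_i(f)-\sigma_i(m)$. Suppose that $J=\{i\in V:z_i\ne0\}$ is nonempty. By (A.1), $\sum_{i\in J}z_i=0$, so both signs occur.

For $i\in J$, Claim 1 places $y_i(m)$ strictly between $0$ and $y_i(f)$. Thus $y_i(m)$ has the sign of $z_i$, and $\sigma_i(m)$ lies strictly between $-x_i(0)/t$ and $\sigma_i(f)$. The convex function $d(\cdot,x_i(0))$ is finite at these two points, by Property 1 and because $\bar D(f)<\infty$. Its value and its slope $p_i=d'_+(\sigma_i(m),x_i(0))$ at $\sigma_i(m)$ are therefore finite, and the tangent line inequality gives

$$\bar D(f)-\bar D(m)\ge\sum_{i\in J}p_iz_i. \tag{A.2}$$

Now let $z_j<0<z_i$.

- Since $y_j(m)<0$, we have $\sigma_j(m)<0$, and Property 3 gives $p_j=\Phi(a)$ with $a=-x_j(0)/\sigma_j(m)<t$.
- Since $y_i(m)>0$, we have $p_i\ge\Phi(b)$ for some $b>t$. Take $b=-x_i(0)/\sigma_i(m)$ if $\sigma_i(m)<0$ (Property 3), and any $b>t$ otherwise (Property 4).

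By (2.1), $p_j<p_i$. As this holds for all such pairs, some number $c$ satisfies $(p_i-c)z_i>0$ for every $i\in J$. The right side of (A.2) equals $\sum_{i\in J}(p_i-c)z_i>0$, which contradicts the optimality of $f$. □

It remains to pass from constant flows to controls.

Let $u$ be admissible. Its average $\bar u=t^{-1}\int_0^tu(s)\,ds$ satisfies $0\le\bar u\le C$ and $y_i(\bar u)=x_i^u(t)\ge0$ for $i\in V$. Raise $\bar u$ to capacity on the links into $\delta$ and set it to zero on the links out of $\delta$. This increases no $y_i$ and gives a flow $h\in K$, so $Q(h)\le\sum_{i\in V}x_i^u(t)$.

Let $x$ be the trajectory of a relaxation $\tilde u$ of $f$. While $x_i>0$, node $i$ sends what it sends under $f$ and receives no more, so $\dot x_i\le\sigma_i(f)$ at almost all such times. If $x_i$ has no zero in $[0,t]$, this gives $x_i(t)\le y_i(f)$. If $s$ is its last zero in $[0,t]$, it gives $x_i(t)\le(t-s)\sigma_i(f)\le[t\sigma_i(f)]_+$. In both cases $x_i(t)\le[y_i(f)]_+$.

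Combining these bounds with Claim 2,

$$\sum_{i\in V}x_i^{\tilde u}(t)\le Q(f)\le Q(h)\le\sum_{i\in V}x_i^u(t).\qquad\square$$

## References

[1] G. Sasaki and B. Hajek, "Optimal dynamic routing in single commodity networks by iterative methods," *IEEE Trans. Commun.*, vol. COM-35, no. 11, Nov. 1987.

[2] A. Segall, "The modeling of adaptive routing in data communication networks," *IEEE Trans. Commun.*, vol. COM-25, pp. 85–95, 1977.

[3] B. Hajek and R. G. Ogier, "Optimal dynamic routing in communication networks with continuous traffic," *Networks*, vol. 14, pp. 457–487, 1984.

[4] A. F. Veinott, Jr., "Least $d$-majorized network flows with inventory and statistical applications," *Management Sci.*, vol. 17, pp. 547–567, 1971.

[5] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, vol. 7, pp. 97–107, 1974.

[6] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, pp. 186–196, 1980.

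[7] C. Kirisits, O. Scherzer, and E. Setterqvist, "Invariant $\varphi$-minimal sets and total variation denoising on graphs," arXiv:1807.10514, 2019.

[8] A. Frank and K. Murota, "Decreasing minimization on M-convex sets: Background and structures," arXiv:2007.09616, 2021.

[9] K. Murota, *Discrete Convex Analysis.* Philadelphia, PA: SIAM, 2003.

[10] L. Fleischer and M. Skutella, "Quickest flows over time," *SIAM J. Comput.*, vol. 36, pp. 1600–1630, 2007.

[11] L. R. Ford and D. R. Fulkerson, *Flows in Networks.* Princeton, NJ: Princeton Univ. Press, 1962.
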